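\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}

\begin{document}
\title{\bf When does a second regularization help? Sharp limits of dual and multiple regularized spectral clustering in balanced blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qing and Wang proposed to regularize the graph Laplacian twice before spectral clustering, and asked whether this is always better than regularizing once. We answer the question in terms of the exact exponent of the misclassification rate, in the balanced degree-corrected stochastic blockmodel with degree parameters in a fixed compact subset of $(0,\infty)$. With the default regularizers, two rounds are strictly better than one for every non-constant distribution of degree parameters whose maximum is at most $1+\sqrt5$ times its mean. The constant $1+\sqrt5$ cannot be increased. If the maximum may be $y$ times the mean, then $M\ge2$ rounds retain in the worst case a fraction $(4+o(1))y^{-(M-1)/2}$ of the optimal exponent as $y\to\infty$. For nearly constant degree parameters, two is the best number of rounds. We also show that their two-parameter family of matrices, with a nonnegative degree power and an integer matrix power, has no uniformly best member. With $K$ communities and $K$ eigenvectors, the results hold for every average degree $d$ with $1\ll d\ll n$. With the extra eigenvector used by Qing and Wang, they hold for $\sqrt n\ll d\ll n$.
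\end{abstract}

\noindent{\it Keywords:} Dual regularized Laplacian; degree-corrected stochastic blockmodel; error exponent; lower bound

\section{Introduction}
Community detection asks for the groups of nodes that shape the edges of a network. The usual model is the stochastic blockmodel \citep{SBM}. Its degree-corrected version, DCSBM \citep{DCSBM}, gives each node a parameter that scales its expected degree. Spectral methods deal with these parameters by normalizing the adjacency matrix. A common choice divides by degrees to which a regularizer has been added \citep{CCT,RSC}.

\citet{QW} apply this normalization a second time, to its own output. They call the resulting method dual regularized spectral clustering (DRSC), and its $M$-round version MRSC. On eight real networks they find that two rounds generally do best and that many rounds can do badly. They leave two questions open. Is dual regularization always better than ordinary regularization? And is there a best pair $(\alpha,\beta)$ among the matrices $D_{\tau_2}^{-\alpha}L_1^\beta D_{\tau_2}^{-\alpha}$, where $L_1$ is the once regularized Laplacian? Their theory gives upper bounds on the error. To rank two methods one needs matching lower bounds.

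Several such results are known for other procedures. \citet{GMZZ} determine the minimax exponent under DCSBM and attain it with a refinement step. \citet{AFWZ} and \citet{DLS} show that eigenvectors of the adjacency matrix and of the Laplacian reach the exact recovery threshold for two equal communities without degree correction. The closest work in technique is \citet{Zhang}. It finds the exact exponent of spectral clustering on the trimmed adjacency matrix, also for degrees below $\log n$, again without degree correction. The choice of a \emph{single} normalization has been studied by \citet{AC}, \citet{DCT}, \citet{Fan}, \citet{PH} and \citet{KW}. The last of these explains, through a first-order approximation of the eigenvectors, why the Laplacian power $1/2$ removes the effect of heterogeneity on the signal-to-noise ratio. We know of no earlier error exponent for two or more rounds of regularization.

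We work in the balanced DCSBM of Section~\ref{sec2}, where all communities have the same size and the same bounded distribution of degree parameters. We show that the multi-round methods label all but a negligible set of nodes by a weighted vote of their neighbours. The best vote has equal weights. One round of regularization gives too much weight to neighbours of high degree, and each later round moves weight towards neighbours of low degree. This may correct the first round or overshoot. With the default regularizers we obtain the following.
\begin{itemize}
\item The second round strictly increases the exponent whenever the degree parameters are not constant and are at most $1+\sqrt5$ times their mean. For every larger constant there are models in which it strictly decreases the exponent (Theorem~\ref{threshold}).
\item If they may be as large as $y$ times their mean, the worst-case efficiency of $M\ge2$ rounds is $(4+o(1))y^{-(M-1)/2}$ as $y\to\infty$. In the other direction, further rounds never multiply the exponent by more than $5/4$ (Theorem~\ref{worst}).
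\item When they are nearly constant, two rounds beat every other number of rounds. The shortfall from the optimal exponent is then asymptotically $16$ times smaller than with one round (Theorem~\ref{mild}).
\item No pair $(\alpha,\beta)$ with $\alpha\ge0$ and integer $\beta\ge1$ is best for all models. Every $\beta\ge2$ gives exactly the exponent of ordinary regularization (Theorem~\ref{powers}).
\end{itemize}
These statements hold for every diverging degree $d=o(n)$ when $K$ eigenvectors are used, and for $\sqrt n\ll d\ll n$ when there are extra eigenvectors. The proof uses the leave-one-out method of \citet{AFWZ} and the truncation idea of \citet{Zhang}. The additional difficulty is that deleting one node changes the normalization of all the others, round after round. We control this by one nonnegative matrix of bounded norm (Lemma~\ref{delete}).

Section~\ref{sec2} describes the model and Section~\ref{sec3} the algorithms. Section~\ref{sec4} states the results, Section~\ref{sec5} evaluates them on examples, and Section~\ref{sec6} discusses their limits. The proofs are in the appendices.

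\section{Problem setup}\label{sec2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X'$ for the transpose of $X$, and $X_i$ for its $i$-th row. The all-ones vector is $\one$, the coordinate vectors are $e_k$, and $\circ$ is the entrywise product. Inequalities between vectors or matrices are entrywise. Leading eigenvalues are those of largest modulus. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

Node $i\in\{1,\dots,n\}$ has a label $g_i\in\{1,\dots,K\}$ and a degree parameter $\theta_i$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $\Omega_{ij}$, where
\[
\Omega=\frac dn\,\Theta ZBZ'\Theta,\qquad \Theta=\mathrm{diag}(\theta_i),\qquad Z_{ik}=1_{\{g_i=k\}}.
\]
We let $n\to\infty$ and make the following assumptions throughout.
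\begin{itemize}
\item[(a)] $d\to\infty$ and $d/n\to0$.
\item[(b)] $K\ge2$ is fixed. The matrix $B$ has diagonal entries $a$ and off-diagonal entries $b$, where $a\ne b$ are fixed and positive.
\item[(c)] The empirical distribution of $(g_i,\theta_i)$ converges weakly to the product of the uniform law on $\{1,\dots,K\}$ and a law $F$ with mean one and compact support in $(0,\infty)$. Every $\theta_i$ lies in the convex hull $[\tmin,\tmax]$ of this support.
\end{itemize}
The average degree is of order $d$, and both $a>b$ and $a<b$ are allowed. For a function $\phi$ of $\theta$ we put
\[
E\phi=\int\phi\,dF,\qquad E^*\phi=\int\theta\phi(\theta)\,dF(\theta).
\]
Thus $E^*$ averages over the parameter of a random neighbour. Probability and expectation over the graph are denoted by $\mathbb P$ and $\mathbb E$. The Hamming error rate of an estimate $\hat g$ is
\[
\mathrm{Hamm}_n=\mathbb E\min_{\pi}\frac1n\#\{i:\pi(\hat g_i)\ne g_i\},
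\]
where $\pi$ ranges over the permutations of the labels.

Put $I^*=(\sqrt a-\sqrt b)^2/K$. For $a>b$ and nearly equal community sizes, \citet{GMZZ} show under regularity conditions that the minimax risk is $(n^{-1}\sum_ie^{-d\theta_iI^*})^{1+o(1)}$. Under (c) this equals $\exp\{-(1+o(1))d\tmin I^*\}$. We therefore call $\tmin I^*$ the optimal exponent and use it as the unit of comparison. Our proofs do not use the minimax theorem.

\section{Methodology and algorithms}\label{sec3}
All the methods in this section are those of \citet{QW}, written in a common form. Fix positive constants $t_1,t_2,\dots$, and define from $L_0=A/d$
\[
\tau_m=\frac{t_m}{n}\one'L_{m-1}\one,\qquad D_{\tau_m}=\mathrm{diag}(L_{m-1}\one)+\tau_mI,\qquad L_m=D_{\tau_m}^{-1/2}L_{m-1}D_{\tau_m}^{-1/2}.
\]
Starting from $L_0=A$ gives the same $L_1$, so $d$ need not be known. The \emph{default regularizers} are $t_m=1$. For fixed integers $M,\beta\ge1$ and a fixed real $\alpha\ge0$, set
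\begin{equation}\label{family}
L=QL_M^\beta Q,\qquad Q=D_{\tau_{M+1}}^{-\alpha}.
\end{equation}

\begin{algorithm}[h]
\caption{Spectral clustering with a multiply regularized Laplacian}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $K$, a fixed integer $K_0\ge0$, and the parameters of \eqref{family}.
\Ensure Labels $\hat g$ (arbitrary if $A=0$).
\State Find the $K+K_0$ leading eigenvalues $\hat\lambda_k$ of $L$, with orthonormal eigenvectors $\hat\eta_k$.
\State Form $\hat X=[\hat\lambda_1\hat\eta_1,\dots,\hat\lambda_{K+K_0}\hat\eta_{K+K_0}]$ and scale its nonzero rows to unit length.
\State Return a minimizer of the $K$-means objective for these rows.
\end{algorithmic}
\end{algorithm}

The choice $(\alpha,\beta)=(0,1)$ gives $L=L_M$. With $K_0=1$ this is MRSC, which is ordinary regularization for $M=1$ and DRSC for $M=2$. The choice $M=1$ gives the family $D_{\tau_2}^{-\alpha}L_1^\beta D_{\tau_2}^{-\alpha}$. Our last standing assumption concerns the extra eigenvectors.
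\begin{itemize}
\item[(d)] Either $K_0=0$, or $d/\sqrt n\to\infty$.
\end{itemize}

\section{Theoretical Results}\label{sec4}
We first find the error exponent of every member of \eqref{family}, and then compare the members.

\subsection{Population analysis and the Hamming error rate}
Let $S_m=\prod_{l\le m}D_{\tau_l}^{-1/2}$, so that $L_m=S_mAS_m/d$. Then
\begin{equation}\label{factor}
L=d^{-1}QS_M\,A\,R,\qquad R=S_ML_M^{\beta-1}Q.
\end{equation}
Replacing $A$ by $\Omega$ turns $L_m,S_m,Q,L,R$ into population matrices $\mathscr L_m,\Sigma_m,\mathscr Q,\mathscr L,\mathscr R$. Define increasing functions of $\theta$, each with mean one, by
\begin{equation}\label{vm}
v_0=\theta,\qquad v_m=\frac{v_{m-1}}{\varsigma_m\sqrt{t_m+v_{m-1}}},\qquad \varsigma_m=E\frac{v_{m-1}}{\sqrt{t_m+v_{m-1}}}.
\end{equation}
The \emph{weight function} of $L_M$ is $w_M=v_M^2/\theta$, and that of $L$ is
\begin{equation}\label{weight}
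w=\begin{cases}w_M\,(t_{M+1}+v_M)^{-2\alpha},&\beta=1,\\ w_M,&\beta\ge2.\end{cases}
\end{equation}

\begin{lem}[Explicit form of $\mathscr L$]\label{pop}
We have $\mathscr L=U\Lambda U'/n$, where $U'U=nI$, the row $U_i$ is $e_{g_i}'$ times a number in $[c,C]$, and $\Lambda$ converges to a positive multiple of $B^\beta$. Moreover, for a constant $c_0>0$ and uniformly in $j$,
\[
(\mathscr RU)_j=c_0\,w(\theta_j)\,e_{g_j}'B^{\beta-1}+o(1).
\]
\end{lem}

Let each neighbour $j$ of node $i$ vote for its own community with weight $w(\theta_j)$, or against it if $a<b$. The margin of the true label over the label $k$ is
\[
V_{ik}=\frac{\mathrm{sgn}(a-b)}d\sum_jA_{ij}w(\theta_j)\big(1_{\{g_j=g_i\}}-1_{\{g_j=k\}}\big).
\]
The next lemma says that the algorithm follows this vote, including when the vote is wrong.

\begin{lem}[Reduction to a vote]\label{vote}
Assume (a)--(d) and fix $\zeta,\epsilon>0$. There is a random set $\mathcal E$ of nodes with $\mathbb E|\mathcal E|\le Cne^{-\zeta d}$ that has the following property. Under the best permutation of the labels, Algorithm~\ref{alg} labels a node $i\notin\mathcal E$ correctly if $\min_{k\ne g_i}V_{ik}>\epsilon$, and wrongly if $\min_{k\ne g_i}V_{ik}<-\epsilon$.
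\end{lem}

With $\kappa=\frac12\log(a/b)$, define the \emph{efficiency} of a weight function by
\begin{equation}\label{eff}
\eff(w)=1-\min_{s\in\mathbb R}E^*\varphi(sw-1),\qquad \varphi(x)=\frac{\cosh(\kappa x)-1}{\cosh\kappa-1}.
\end{equation}
It lies in $(0,1]$ and is unchanged when $w$ is multiplied by a positive constant. It equals one exactly when $w$ is constant on the support of $F$.

\begin{thm}\label{rate}
Under (a)--(d), Algorithm~\ref{alg} satisfies
\[
\mathrm{Hamm}_n=\exp\{-(1+o(1))\,d\,\tmin I^*\,\eff(w)\}.
\]
If $d=\log n$ and $K_0=0$, the probability of exact recovery tends to one when $\tmin I^*\eff(w)>1$, and to zero when $\tmin I^*\eff(w)<1$.
\end{thm}

Hence, under (a)--(d), a strict inequality between two efficiencies means that the two error rates differ by a factor exponential in $d$. We write $\eff_M=\eff(w_M)$.

\subsection{Main Results for DRSC}
The following theorem answers the first question of \citet{QW}.

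\begin{thm}\label{threshold}
Fix $a\ne b$ and $t_1,t_2>0$, and put
\[
y_*=t_1+\sqrt{t_1^2+4t_1t_2},
\]
so that $y_*=1+\sqrt5$ for the default regularizers.
\begin{itemize}
\item[(i)] If $F$ is not a point mass and $\tmax\le y_*$, then $\eff_2>\eff_1$.
\item[(ii)] For every $y>\max(1,y_*)$ there is a three-point law $F$ with $\tmax\le y$ and $\eff_2<\eff_1$.
\end{itemize}
\end{thm}

The threshold does not depend on $K$, $a$ or $b$, and part (i) allows $\tmin$ to be arbitrarily small. The examples in (ii) have a core with nearly equal degrees and a periphery with very low degrees. The periphery lowers both regularizers, which makes the second round overshoot on the core.

\subsection{Main Results for MRSC}
We next determine how much the later rounds can lose and how much they can gain.

\begin{thm}\label{worst}
Let $\underline{\eff}_M(y)$ be the infimum of $\eff_M$, with the default regularizers, over all $a\ne b$ and all $F$ with $\tmax\le y$.
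\begin{itemize}
\item[(i)] For all $M\ge1$ and $y\ge1$, we have $\underline{\eff}_M(y)\ge4/\{3+2(1+y)^{(M-1)/2}\}$.
\item[(ii)] For every fixed $M\ge2$,
\[
\underline{\eff}_M(y)=(4+o(1))\,y^{-(M-1)/2}\qquad\text{as }y\to\infty.
\]
\item[(iii)] Let $t_1=1$. Every member of \eqref{family} has $\eff(w)\le\frac54\eff_1$. The supremum of $\eff_2/\eff_1$ over $a$, $b$, $F$ and $t_2$ equals $5/4$.
\end{itemize}
\end{thm}

So in the worst case every round after the first costs a factor of order $\sqrt y$ in the exponent, whereas all these rounds together gain at most a quarter. The picture is different under mild heterogeneity. Put $\varrho=\tmax/\tmin$ and $C_\kappa=\kappa^2/(2\cosh\kappa-2)$.

\begin{thm}\label{mild}
Use the default regularizers, fix $a\ne b$, and suppose that $F$ is not a point mass.
\begin{itemize}
\item[(i)] For fixed $M$, as $\varrho\to1$,
\[
1-\eff_M=C_\kappa\Big[\big\{2(3/4)^M-1\big\}^2+o(1)\Big]\mathrm{Var}_F(\theta).
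\]
\item[(ii)] If $\varrho\le1.03$, then $\eff_2>\eff_M$ for every positive integer $M\ne2$.
\end{itemize}
\end{thm}

For $M=1,2,3$ the coefficient in (i) is $1/4$, $1/64$ and $25/1024$. The number two is singled out because $(3/4)^2$ is the power of $3/4$ nearest to $1/2$.

\subsection{Main Results for the powers $\alpha$ and $\beta$}
The last theorem answers the second question of \citet{QW}, for $\alpha\ge0$ and integer $\beta\ge1$.

\begin{thm}\label{powers}
Fix $a\ne b$. In (i)--(iii), let $L=D_{\tau_2}^{-\alpha}L_1^\beta D_{\tau_2}^{-\alpha}$ with the default regularizers.
\begin{itemize}
\item[(i)] If $\beta\ge2$, then $\eff(w)=\eff_1$ for every $\alpha$ and every $F$.
\item[(ii)] For each pair $(\alpha,\beta)$ there is a two-point law $F$ on which another pair has strictly larger efficiency.
\item[(iii)] If $\beta=1$, then $1-\eff(w)=C_\kappa\{(\frac12-\frac34\alpha)^2+o(1)\}\mathrm{Var}_F(\theta)$ as $\varrho\to1$. The only pair whose loss is $o(\mathrm{Var}_F(\theta))$ is $(\alpha,\beta)=(2/3,1)$.
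\item[(iv)] If the support of $F$ has at least three points, then $\eff(w)<1$ for every member of \eqref{family}, whatever the fixed values of $M$, $\alpha$, $\beta$ and $t_m>0$.
\end{itemize}
\end{thm}

\section{Numerical Results}\label{sec5}
As $a/b\to1$, the efficiency \eqref{eff} tends to $(E^*w)^2/E^*w^2$. Table~\ref{tab} evaluates this limit for the law on $\{1/2,y\}$ with mean one. The entries come from the formulas and not from simulation. On these laws the second round removes most of the loss for small $y$, still helps well beyond $1+\sqrt5$, and does harm for large $y$. The threshold in Theorem~\ref{threshold} marks the range in which it helps for \emph{every} law.

\begin{table}[h]
\centering
\caption{Limiting efficiencies with the default regularizers.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$y$&3&8&24&99\\
\midrule
One round&0.891&0.838&0.813&0.803\\
Two rounds&0.998&0.988&0.896&0.732\\
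\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec6}
In the balanced model, a second regularization corrects the unequal weights left by the first. It is guaranteed to help up to a sharp bound on the largest degree parameter, and it can lose almost all of the exponent when there are large hubs. Theorem~\ref{mild} agrees with the preference for two rounds reported by \citet{QW}. Their networks are far more heterogeneous than that theorem allows, so we do not claim that it explains their data.

Some cases remain open. We have not treated extra eigenvectors when $d=O(\sqrt n)$, which would require control of the entries of a noise eigenvector. Our comparisons assume that the communities have equal sizes and equal degree distributions, and the thresholds may differ otherwise. The ratio-based and inverse-based methods DRSCORE and DRSLIM are also not covered.

\appendix
\section{Proofs for the Hamming error rate}
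Throughout this appendix $n$ is sufficiently large. Let $d_i$ be the degree of node $i$, and put
\[
h_i=1+d_i/d,\qquad H=\mathrm{diag}(h_i),\qquad N=d^{-1}H^{-1/2}AH^{-1/2}.
\]
The matrix $N$ is symmetric, nonnegative and similar to a substochastic matrix. Hence $\|N\|\le1$. Also $(N\one)_i\le\sqrt{h_i}$. We write $s_i$ and $\sigma_i$ for the diagonal entries of $S_M$ and $\Sigma_M$.

\subsection{Proof of Lemma~\ref{pop}}
We claim that $\theta_i\Sigma_m(i,i)=c_mv_m(\theta_i)+o(1)$ uniformly in $i$, for some $c_m>0$. This holds for $m=0$. If it holds for $m$, then by (b) and (c)
\[
(\mathscr L_m\one)_i=c_m^2\,\frac{a+(K-1)b}K\,v_m(\theta_i)+o(1).
\]
Since $Ev_m=1$, the population version of $D_{\tau_{m+1}}(i,i)$ is a positive constant times $t_{m+1}+v_m(\theta_i)+o(1)$. This proves the claim for $m+1$. It also shows that $\mathscr Q_{ii}$ is a positive constant times $(t_{M+1}+v_M(\theta_i))^{-\alpha}+o(1)$.

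Put $\Gamma=\Sigma_M\Theta Z$. For $k\ge1$ we have $\mathscr L_M^k=\Gamma B_k\Gamma'/n$, where $B_k=(B\Gamma'\Gamma/n)^{k-1}B$. The diagonal matrices $\Gamma'\Gamma/n$ and $\nu=(\Gamma'\mathscr Q^2\Gamma/n)^{1/2}$ converge to positive multiples of $I$. So $B_k$ converges to a positive multiple of $B^k$. Take $U=\mathscr Q\Gamma\nu^{-1}$ and $\Lambda=\nu B_\beta\nu$. Then $\mathscr RU=\Sigma_M^2\Theta\mathscr Q^2Z\nu^{-1}$ if $\beta=1$, and $\mathscr RU=\Sigma_M^2\Theta ZB_{\beta-1}\nu$ if $\beta\ge2$. Both expressions have the stated form. \qed

\subsection{Concentration}
Call a graph \emph{$C_0$-tame} if
\begin{equation}\label{tame}
\|(A-\Omega)\one\|\le C_0\sqrt{nd},\qquad \|H^{-1/2}(A-\Omega)H^{-1/2}\|\le C_0\sqrt d.
\end{equation}

\begin{lem}\label{tameprob}
For every $\zeta>0$ there is $C_0$ such that $A$ is $C_0$-tame with probability at least $1-e^{-\zeta d}$.
\end{lem}
\begin{proof}
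We use two published results. First, a convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its median by $x$ with probability at most $4e^{-cx^2}$ \citep{Tal}. Second, let $d_*=n\max\Omega_{ij}$ and $r\ge1$. By Theorem~2.1 of \citet{LLV}, the following holds with probability at least $1-n^{-r}$. If $\tilde A$ is obtained by reducing the weights of the edges incident to at most $10n/d_*$ nodes, then
\[
\|\tilde A-\mathbb EA\|\le Cr^{3/2}\big(\sqrt{d_*}+\max_i\|\tilde A_i\|\big).
\]
Since $\|\Omega-\mathbb EA\|\le1$, we may replace $\mathbb EA$ by $\Omega$ here.

The function $\|(A-\Omega)\one\|/\sqrt{2n}$ is convex and $1$-Lipschitz in the entries above the diagonal. Its second moment is $O(d)$. So the first bound in \eqref{tame} holds with probability at least $1-e^{-(\zeta+1)d}$ for large $C_0$.

Suppose $d\ge\log n$. Then $\max_id_i\le Cd$ with probability tending to one. Taking $\tilde A=A$ shows that the median of $\|A-\Omega\|$ is $O(\sqrt d)$. Convex concentration gives $\|A-\Omega\|\le C\sqrt d$ with probability at least $1-e^{-(\zeta+1)d}$, which suffices.

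Suppose $d<\log n$, and take $r=\zeta+1$. On the first event in \eqref{tame}, at most $10n/d_*$ nodes have degree above $C'd$, if $C'\ge1$ is large enough. Let $P$ be diagonal with $P_{ii}^2=\min(1,C'd/d_i)$. The rows of $PAP$ have norm at most $\sqrt{C'd}$, so $\|PAP-\Omega\|\le C\sqrt d$. Only $O(n/d)$ diagonal entries of $P$ differ from one, so $\|\Omega-P\Omega P\|_F\le C\sqrt d$. Thus $\|P(A-\Omega)P\|\le C\sqrt d$. The second bound follows because $H^{-1/2}\le P$.
\end{proof}

\begin{lem}\label{conc}
On a $C_0$-tame graph, for $1\le m\le M+1$,
\[
\tau_m\ge c,\quad S_m\le CH^{-1/2},\quad\|S_m-\Sigma_m\|_F\le C\sqrt{n/d},\quad\|L_m-\mathscr L_m\|\le C/\sqrt d.
\]
In particular $L_m\le CN$. Moreover $\|Q\|\le C$, $\|Q-\mathscr Q\|_F\le C\sqrt{n/d}$ and $\|L-\mathscr L\|\le C/\sqrt d$.
\end{lem}
\begin{proof}
We use induction on $m$. We have $\|(L_{m-1}-\mathscr L_{m-1})\one\|\le C\sqrt{n/d}$, by \eqref{tame} if $m=1$ and by induction otherwise. Hence $\tau_m$ is within $C/\sqrt d$ of its population value, which is bounded below. So $D_{\tau_m}$ is within $C\sqrt{n/d}$ of its population value in Frobenius norm. Negative powers are bounded and Lipschitz on $[c,\infty)$, and $D_{\tau_1}\ge cH$. This gives the bounds on $S_m$, and for $m=M+1$ those on $Q$. Next,
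\[
L_m-\mathscr L_m=d^{-1}S_m(A-\Omega)S_m+d^{-1}(S_m\Omega S_m-\Sigma_m\Omega\Sigma_m).
\]
The first term has norm at most $C/\sqrt d$ by \eqref{tame}. The second has Frobenius norm at most $C/\sqrt d$, because $\Omega_{ij}/d\le C/n$. The same splitting works for $L-\mathscr L$, since $\|L_M^\beta-\mathscr L_M^\beta\|\le C/\sqrt d$ and the entries of $\mathscr L_M^\beta$ are at most $C/n$.
\end{proof}

As $B$ is invertible, Weyl's inequality shows that on a tame graph $L$ has $K$ eigenvalues of modulus at least $c$, and that the others are $O(d^{-1/2})$. Let $\Pi$ be the projector onto its $K$ leading eigenvectors. If $\tilde L$ is another symmetric matrix with such a spectrum, with projector $\tilde\Pi$, then
\begin{equation}\label{DK}
\|\Pi-\tilde\Pi\|_F=\sqrt2\,\|(I-\tilde\Pi)\Pi\|_F\le C\|(L-\tilde L)\Pi\|_F.
\end{equation}
This is the Davis--Kahan bound. It follows by squaring and summing the identity $(\lambda-\tilde\lambda)\langle\eta,\tilde\eta\rangle=\langle(L-\tilde L)\eta,\tilde\eta\rangle$ over leading eigenpairs of $L$ and non-leading eigenpairs of $\tilde L$. The signs of the eigenvalues play no role.

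Put $\hat U=\sqrt n\,[\hat\eta_1,\dots,\hat\eta_K]$, $W=\hat U'U/n$ and $Y=\Pi U=\hat UW$. Applying \eqref{DK} with $\tilde L=\mathscr L$ gives
\begin{equation}\label{Y}
\|Y-U\|_F\le C\sqrt{n/d},\qquad\|W'W-I\|\le C/\sqrt d.
\end{equation}

\subsection{Deleting a node}
A superscript $[i]$ marks a quantity computed after all edges at node $i$ have been deleted. Population quantities are left unchanged.

\begin{lem}\label{delete}
Fix $C_0$ and $\Delta$. There are constants $C_1,C$ with the following property. For every $C_0$-tame $A$ there is a nonnegative matrix $\Psi$ with $\|\Psi\|\le C$ such that, whenever $d_i\le\Delta d$, the graph $A^{[i]}$ is $C_1$-tame and, for all $j,k$,
\[
|s_j-s_j^{[i]}|+|Q_{jj}-Q_{jj}^{[i]}|\le\Psi_{ji},\qquad|L_M(j,k)-L_M^{[i]}(j,k)|\le N_{jk}(\Psi_{ji}+\Psi_{ki}).
\]
\end{lem}
\begin{proof}
Tameness follows from $\|A-A^{[i]}\|=\sqrt{d_i}$ and $H^{[i]}\le H\le CH^{[i]}$. So Lemma~\ref{conc} applies to both graphs. For $m\le M+1$ we construct matrices $\Phi_m\ge I$ of bounded norm, not depending on $i$, such that
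\begin{equation}\label{log}
\big|\log S_m(j,j)-\log S_m^{[i]}(j,j)\big|\le\Phi_m(j,i).
\end{equation}

Let $m=1$. We have $|\tau_1-\tau_1^{[i]}|\le C/n$, and both versions of $D_{\tau_1}(j,j)$ are at least $ch_j$. So the left side of \eqref{log} is at most $C$ for $j=i$. For $j\ne i$ it is at most $CA_{ij}/(dh_j)+C/n\le CN_{ji}+C/n$. Take $\Phi_1=C(I+N+\one\one'/n)$.

Assume \eqref{log} for $m$, and let $\phi=\Phi_me_i$. The entries of $\phi$ are bounded, so
\begin{equation}\label{entry}
|L_m(j,k)-L_m^{[i]}(j,k)|\le CL_m(j,k)(\phi_j+\phi_k).
\end{equation}
This includes the deleted edges, because $\phi_i\ge1$. Put $r=L_m\one$. Summing \eqref{entry} over $k$, and then over $j$, gives
\[
|r_j-r_j^{[i]}|\le Cr_j\phi_j+C(N\phi)_j,\qquad|\tau_{m+1}-\tau_{m+1}^{[i]}|\le C\one'N\phi/n.
\]
For $j\ne i$ we have $r_j\le Cr_j^{[i]}+L_m(j,i)\le C(r_j^{[i]}+1)$. Also $r_i\le C\sqrt{h_i}\le C$. Thus both versions of $D_{\tau_{m+1}}(j,j)$ are at least $c(r_j+1)$. Their logarithms therefore differ by at most $C\{\phi_j+(N\phi)_j+\one'N\phi/n\}$. So we may take
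\[
\Phi_{m+1}=C(I+N+\one\one'N/n)\Phi_m.
\]
Finally, $S_M$ and $Q=(S_{M+1}S_M^{-1})^{2\alpha}$ are bounded for both graphs. By \eqref{log} and \eqref{entry}, $\Psi=C(\Phi_M+\Phi_{M+1})$ has the required properties.
\end{proof}

\subsection{Linearization}
Let $G_i=d^{-1}\sum_jA_{ij}(\mathscr RU)_j$.

\begin{lem}\label{linear}
Fix $\zeta>0$ and take $C_0$ from Lemma~\ref{tameprob}. There are constants $\Delta,C$ such that the following holds for every sufficiently small fixed $\delta>0$ and all large $n$. On the event $\mathcal T$ that $A$ is $C_0$-tame, there is a set $\mathcal B$ of nodes with $\mathbb E[|\mathcal B|1_{\mathcal T}]\le C\delta^{-2}ne^{-\zeta d}$ such that, for $i\notin\mathcal B$,
\[
d_i\le\Delta d,\qquad\Big\|\frac{(LY)_i}{Q_{ii}s_i}-G_i\Big\|\le C\delta.
\]
\end{lem}
\begin{proof}
Constants in this proof do not depend on $\delta$. Form the block matrix
\[
\mathbf Y=[\,Y,\ QY,\ L_MQY,\ \dots,\ L_M^{\beta-1}QY\,].
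\]
Let $\mathbf U$ be its population version, built from $U$. The rows of $\mathbf U$ are bounded. Define
\[
f_j=\min\{1,\ |s_j-\sigma_j|+\|\mathbf Y_j-\mathbf U_j\|\}.
\]
By Lemma~\ref{conc} and \eqref{Y}, we have $\|f\|\le C\sqrt{n/d}$ on a tame graph.

\emph{Step 1: a small exceptional set.} Since $h_i1_{\{d_i>\Delta d\}}\le e^{2d_i-\Delta d}$ and $\mathbb Ee^{2d_i}\le e^{Cd}$, we can fix $\Delta$ so that $\mathbb E[h_i1_{\{d_i>\Delta d\}}]\le e^{-\zeta d}$. With $C_1$ from Lemma~\ref{delete}, put
\[
\mathcal B_0=\{i:d_i>\Delta d\}\cup\Big\{i:A^{[i]}\text{ is $C_1$-tame and }\sum_jA_{ij}f_j^{[i]}>\delta d/2\Big\}.
\]
Condition on a $C_1$-tame $A^{[i]}$. The sum then has independent terms in $[0,1]$, and its mean is at most $C(d/n)\sqrt n\,\|f^{[i]}\|\le C\sqrt d$. By Chernoff's bound, it exceeds $\delta d/2$ with probability at most $\{C/(\delta\sqrt d)\}^{\delta d/2}\le e^{-\zeta d}$. Therefore $\omega=\sum_{i\in\mathcal B_0}h_i$ satisfies $\mathbb E\omega\le Cne^{-\zeta d}$. The rest of the proof is deterministic, on $\mathcal T$.

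\emph{Step 2: putting node $i$ back.} Let $x_j=\|\mathbf Y_j\|$ and $z=Nx$. With $\hat\Lambda=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_K)$ we have $LY=YW^{-1}\hat\Lambda W$. Also $LY$ is $QL_M$ times the last block of $\mathbf Y$. Hence $\|Y_j\|\le C\|(LY)_j\|\le Cz_j$. Each later block is $Q$ or $L_M$ times the preceding one, so
\begin{equation}\label{xz}
x\le C_2z.
\end{equation}

Let $d_i\le\Delta d$ and $\psi=\Psi e_i$. If a matrix $X$ has row norms at most $x$, then Lemma~\ref{delete} and \eqref{xz} give
\[
\|(L_M-L_M^{[i]})X\|_F\le\|\psi\circ z\|+\|N(\psi\circ x)\|\le C\|\psi\circ z\|.
\]
If $X$ has row norms at most $Cz$, then likewise $\|(Q-Q^{[i]})X\|_F\le C\|\psi\circ z\|$. Now let $P=P_r\cdots P_1$ be one of the products $L_M^kQ$ with $0\le k<\beta$, or $L=QL_M^\beta Q$. The identity
\[
(P-P^{[i]})Y=\sum_{l=1}^rP_r^{[i]}\cdots P_{l+1}^{[i]}\,(P_l-P_l^{[i]})\,P_{l-1}\cdots P_1Y
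\]
shows that $\|(P-P^{[i]})Y\|_F\le C\|\psi\circ z\|$. By \eqref{DK} and \eqref{Y},
\[
\|Y-Y^{[i]}\|_F\le\sqrt n\,\|\Pi-\Pi^{[i]}\|_F\le C\|(L-L^{[i]})Y\|_F\le C\|\psi\circ z\|.
\]
These bounds control every block of $\mathbf Y-\mathbf Y^{[i]}$. Since also $\|s-s^{[i]}\|\le\|\psi\|\le C$, we obtain
\begin{equation}\label{ff}
\|f-f^{[i]}\|\le C(1+\|\psi\circ z\|).
\end{equation}

Put $C_3=1+\sup_{n,j}\|\mathbf U_j\|$, $T=2C_3\sqrt{1+\Delta}$ and $p_j=(z_j-T)_+$. Define
\[
\mathcal B_1=\{i:d_i\le\Delta d,\ \|(\Psi e_i)\circ p\|>d^{1/4}\}.
\]
The rows of $\Psi$ have bounded norm, so $\sum_i\|(\Psi e_i)\circ p\|^2\le C\|p\|^2$. Thus $\sum_{i\in\mathcal B_1}h_i\le C\|p\|^2/\sqrt d$. For $i\notin\mathcal B_0\cup\mathcal B_1$ we have $\|\psi\circ z\|\le CT+d^{1/4}$. Then \eqref{ff} and the Cauchy--Schwarz inequality give
\begin{equation}\label{Af}
(Af)_i/d\le\delta/2+Cd^{-1}\sqrt{d_i}\,d^{1/4}\le\delta.
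\end{equation}

\emph{Step 3: the excess $p$ is small.} Let $\tilde p_j=p_j1_{\{f_j=1\}}$. If $f_j<1$ then $x_j\le C_3$. If $f_j=1$ then $x_j\le C_2(T+p_j)$ by \eqref{xz}. Hence
\[
z=Nx\le C_3N\one+C_2TNf+C_2N\tilde p.
\]
Take $\delta\le1/(2C_2)$. For $i\notin\mathcal B_0\cup\mathcal B_1$, the first two terms add up to at most $T$, by \eqref{Af}. For every $i$ they add up to at most $C\sqrt{h_i}$. Therefore
\[
p_i\le C_2(N\tilde p)_i+C\sqrt{h_i}\,1_{\{i\in\mathcal B_0\cup\mathcal B_1\}}.
\]
The vector $\tilde p$ has at most $\|f\|^2\le Cn/d$ nonzero entries. By \eqref{tame}, $N$ is the sum of a matrix of norm at most $C/\sqrt d$ and a matrix with entries at most $C/n$. It follows that $\|N\tilde p\|\le C\|p\|/\sqrt d$. So $\|p\|\le Cd^{-1/4}\|p\|+C\sqrt\omega$, which gives $\|p\|^2\le C\omega$.

\emph{Step 4: conclusion.} Let $\mathcal B=\mathcal B_0\cup\mathcal B_1\cup\{i:(Np)_i>\delta\}$. Then $|\mathcal B|\le C\omega/\delta^2$. The row $(RY)_j$ is $s_j$ times the last block of $\mathbf Y_j$. Treating $f_j<1$ and $f_j=1$ separately, we get
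\[
\|(RY)_j-(\mathscr RU)_j\|\le Cf_j+Ch_j^{-1/2}p_j.
\]
By \eqref{factor}, the norm in the statement is at most $C(Af)_i/d+C\sqrt{h_i}\,(Np)_i$. This is at most $C\delta$ for $i\notin\mathcal B$.
\end{proof}

\subsection{Proof of Lemma~\ref{vote}}
Let $\mathcal E=\mathcal B$ on $\mathcal T$, and let $\mathcal E$ contain all nodes otherwise. We work on $\mathcal T$. Let $\tilde W$ be the orthogonal polar factor of $W$, so that $\|W^{-1}\tilde W-I\|\le C/\sqrt d$. Let $\hat U_+$ hold the $K_0$ extra eigenvectors, multiplied by $\sqrt n$. Scaling and rotation do not affect the algorithm, so we may replace $\hat X$ by
\[
\tilde X=[\,LYW^{-1}\tilde W,\ L\hat U_+\,].
\]
By Lemma~\ref{conc} and \eqref{Y}, $\|\tilde X-[U\Lambda,0]\|_F^2\le Cn/d$.

Let $\xi_i$ be the normalized row $\tilde X_i$. Let $\mu_k$ be the normalized $k$-th row of $\Lambda$, padded with $K_0$ zeros. By Lemma~\ref{pop}, the $\mu_k$ are at distance at least $c$ from each other, and the rows of $U\Lambda$ have norm at least $c$. Hence $\sum_i\|\xi_i-\mu_{g_i}\|^2\le Cn/d$, and the optimal $K$-means cost is at most $Cn/d$. If $\hat\mu_k$ are the optimal centres, the triangle inequality gives $\sum_i\|\hat\mu_{\hat g_i}-\mu_{g_i}\|^2\le Cn/d$. Every community has at least $cn$ nodes. So after relabelling, $\|\hat\mu_k-\mu_k\|\le C/\sqrt d$ for all $k$, and at most $Cn/d$ nodes are mislabelled. This relabelling is therefore the best permutation.

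Each node is assigned to a nearest centre, and
\[
\|\xi_i-\hat\mu_k\|^2-\|\xi_i-\hat\mu_{g_i}\|^2=2\langle\xi_i,\mu_{g_i}-\mu_k\rangle+O(d^{-1/2}).
\]
For $i\notin\mathcal B$, multiply this equation by $\|\tilde X_i\|/(Q_{ii}s_i)$. The first $K$ coordinates contribute at most $C$ to this factor, by Lemma~\ref{linear}. By \eqref{factor}, the extra coordinates contribute at most $d^{-1}\sqrt{d_i}\,\|R\hat U_+\|\le C\sqrt{n/d}$. Under (d), the remainder term is therefore $o(1)$ after the multiplication.

The main term becomes $2\langle G_i,\mu_{g_i}-\mu_k\rangle+O(\delta)$, with $G_i$ padded by zeros. We have $B(e_g-e_k)=(a-b)(e_g-e_k)$, and the rows of $B^\beta$ have equal norms. Lemma~\ref{pop} thus gives $2\langle G_i,\mu_{g_i}-\mu_k\rangle=c_*V_{ik}+o(1)$ for a constant $c_*>0$. The sign is right because $(a-b)^{2\beta-1}$ has the sign of $a-b$. If $\delta$ is small enough, the difference of squared distances has the sign of $V_{ik}$ whenever $|V_{ik}|>\epsilon$. \qed

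\subsection{Proof of Theorem~\ref{rate}}
Let $\chi(x)=K^{-1}E^*[a(e^{-xw}-1)+b(e^{xw}-1)]$. Since $\max\Omega_{ij}\to0$, for each real $x$ and uniformly in $i$ and $k\ne g_i$,
\[
d^{-1}\log\mathbb E\exp\{-xd\,\mathrm{sgn}(a-b)V_{ik}\}=\theta_i\chi(x)+o(1).
\]
We have $ae^{-xw}+be^{xw}=2\sqrt{ab}\cosh(xw-\kappa)$. Putting $x=\kappa s$ gives $-\min\chi=I^*\eff(w)$.

The function $\chi$ is finite and differentiable everywhere. So the G\"artner--Ellis theorem \citep[Theorem~2.3.6]{DZ} gives a large deviation principle for $V_{ik}$, at speed $d$, along any sequence of nodes with $\theta_i\to\theta$. The rate function is $v\mapsto\theta J(v/\theta)$, where $J$ is the Legendre transform of $x\mapsto\chi(-x\,\mathrm{sgn}(a-b))$. As $\chi$ grows superlinearly in both directions, $J$ is finite, convex and continuous. It vanishes at $|a-b|E^*w/K>0$, and $J(0)=I^*\eff(w)$. By compactness of $[\tmin,\tmax]$, both $\mathbb P(V_{ik}\le\epsilon)$ and $\mathbb P(V_{ik}<-\epsilon)$ equal
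\begin{equation}\label{ld}
\exp\{-d\,(\theta_iI^*\eff(w)+o_\epsilon(1)+o(1))\}
\end{equation}
uniformly in $i$, where $o_\epsilon(1)\to0$ as $\epsilon\to0$. Apply Lemma~\ref{vote} with $\zeta=\tmax I^*+1$. The upper bound follows from $\theta_i\ge\tmin$. The lower bound follows because a positive fraction of the nodes have $\theta_i\le\tmin+\epsilon$. Letting $\epsilon\to0$ proves the formula.

Now let $d=\log n$. If $\tmin I^*\eff(w)>1$, Markov's inequality gives exact recovery. Suppose that $\tmin I^*\eff(w)<1$. Choose a set $\mathcal S$ of $\lfloor n/\log^2n\rfloor$ nodes of community $1$ with $\theta_i\le\tmin+\epsilon$. For $i\in\mathcal S$, let $V_i^\circ$ be $V_{i2}$ without the terms $j\in\mathcal S$. These variables are independent of each other and of the edges inside $\mathcal S$, and they also satisfy \eqref{ld}. For small $\epsilon$, therefore, $\mathbb P(V_i^\circ<-\epsilon)\ge n^{-1+c}$. By Markov's inequality, with probability tending to one at least half of $\mathcal S$ has no neighbour in $\mathcal S$. Hence, with probability tending to one, some node has $V_{i2}<-\epsilon$. With $\zeta=2$, the set $\mathcal E$ is empty with probability tending to one, and this node is then mislabelled. \qed

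\section{Proofs of the comparison theorems}
The function $\varphi$ in \eqref{eff} is even and strictly increasing on $[0,\infty)$. Its power series shows that $\varphi(x)\le x^2$ for $|x|\le1$, that $\varphi(x)\ge C_\kappa x^2$ for all $x$, and that $\varphi(x)\sim C_\kappa x^2$ as $x\to0$. We have $C_\kappa\to1$ as $a/b\to1$, and $\min_sE^*(sw-1)^2=1-(E^*w)^2/E^*w^2$. Since $w$ does not depend on $a$ and $b$,
\begin{equation}\label{gauss}
\inf_{a\ne b}\eff(w)\le(E^*w)^2/E^*w^2.
\end{equation}
We call $\mathrm{el}(w)=\mathrm d\log w/\mathrm d\log\theta$ the \emph{elasticity} of $w$. From \eqref{vm},
\begin{equation}\label{el}
\mathrm{el}(v_M)=\prod_{m=0}^{M-1}\Big(1-\frac{v_m}{2(t_{m+1}+v_m)}\Big),\qquad\mathrm{el}(w_M)=2\,\mathrm{el}(v_M)-1.
\end{equation}

Two of our examples are finitely supported laws with an atom at $0$. This atom has no $E^*$-mass, and \eqref{vm} and \eqref{eff} still make sense, with $w(0)=0$. To satisfy (c), move the atom to $\eta>0$ and divide $\theta$ by its new mean. This does not increase $\tmax$. As $\eta\to0$, all masses and weights converge. The minimizer in \eqref{eff} stays bounded, because the minimum is at most one. So the efficiencies converge too, and such laws may be used for strict inequalities and for infima.

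\begin{lem}\label{tools}
Let $w$ and $\tilde w$ be positive and continuously differentiable.
\begin{itemize}
\item[(i)] Suppose that $F$ is not a point mass and that, for all distinct $\theta,\theta_0\in[\tmin,\tmax]$,
\[
|\tilde w(\theta)/\tilde w(\theta_0)-1|<|w(\theta)/w(\theta_0)-1|.
\]
Then $\eff(\tilde w)>\eff(w)$.
\item[(ii)] Fix $a\ne b$, and let $F$ and $w$ vary. Suppose that the law of $\theta$ under $E^*$ is supported on an interval shrinking to $\theta_0>0$, on which $\mathrm{el}(w)\to\gamma$ uniformly. Then $1-\eff(w)=C_\kappa(\gamma^2+o(1))\mathrm{Var}^*(\theta)/\theta_0^2$.
\item[(iii)] If $w\le1$ and $E^*[1/w]\le1+t$ for some $t>0$, then $\eff(w)\ge4/(4+t)$.
\end{itemize}
\end{lem}
\begin{proof}
The minimizer $s$ in \eqref{eff} lies between the extreme values of $1/w$. Otherwise all the numbers $|sw-1|$ could be decreased together.

(i) By continuity, the minimizer for $w$ is $1/w(\theta_0)$ for some $\theta_0\in[\tmin,\tmax]$. Use $s=1/\tilde w(\theta_0)$ for $\tilde w$. This strictly decreases the integrand at every $\theta\ne\theta_0$.

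(ii) Scale $w$ so that it tends to one uniformly on the interval. Then $sw-1\to0$ uniformly, so $1-\eff(w)=C_\kappa(1+o(1))\mathrm{Var}^*(w)$. Write the variance as half the mean squared difference of two independent copies, and apply the mean value theorem.

(iii) Take $s=2(2+t)/(4+t)<2$. Then $|sw-1|\le1$, so $\varphi(sw-1)\le(sw-1)^2$. Expanding both sides verifies that
\[
(4+t)^2(sw-1)^2=t^2+4\Big(\frac1w-1\Big)-\frac{4(1-w)\{(2+t)w-1\}^2}{w}.
\]
Hence $E^*(sw-1)^2\le(t^2+4t)/(4+t)^2=t/(4+t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{threshold}}
(i) Put $q=\sqrt{t_1/(t_1+\theta)}$ and $u=1/q-q=\theta q/t_1$. Then $v_1=u/Eu$. Up to constant factors,
\[
w_1=1-q^2,\qquad w_2=\frac{w_1}{u+t_2Eu}.
\]
Let $q_*$ be the value of $q$ at $y_*$. Since $\tmax\le y_*$, we have $q\ge q_*$ and $Eu=E^*q/t_1\ge q_*/t_1$.

Take $\theta<\tilde\theta\le y_*$, and mark values at $\tilde\theta$ with a tilde. Then $\tilde q<q<1$, and $(1+q\tilde q)/(q+\tilde q)$ is strictly decreasing in $q$. Therefore
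\[
q\,\frac{\tilde u-u}{\tilde w_1-w_1}=\frac{1+q\tilde q}{\tilde q(q+\tilde q)}<\frac{1+\tilde q^2}{2\tilde q^2}=1+\frac{\tilde\theta}{2t_1}\le1+\frac{y_*}{2t_1}.
\]
On the other hand,
\[
2q\,\frac{u+t_2Eu}{w_1}=2+\frac{2t_2\,q\,Eu}{1-q^2}\ge2+\frac{2t_2}{t_1}\frac{q_*^2}{1-q_*^2}=2+\frac{2t_2}{y_*}.
\]
The right-hand sides of these two displays are equal, by the definition of $y_*$. Put $r=\tilde w_1/w_1$ and $\rho=(\tilde u+t_2Eu)/(u+t_2Eu)$. We have shown that $0<\rho-1<2(r-1)$, that is, $|\rho-r|<r-1$. Since $\tilde w_2/w_2=r/\rho$,
\[
\Big|\frac{\tilde w_2}{w_2}-1\Big|=\frac{|r-\rho|}\rho<r-1=\Big|\frac{\tilde w_1}{w_1}-1\Big|,\qquad
\Big|\frac{w_2}{\tilde w_2}-1\Big|=\frac{|r-\rho|}r<1-\frac1r=\Big|\frac{w_1}{\tilde w_1}-1\Big|.
\]
Lemma~\ref{tools}(i) gives $\eff_2>\eff_1$.

(ii) Fix $y_0$ with $\max(1,y_*)<y_0<y$. Give mass $1/(2y_0)$ to each of the points $y_0(1\pm\epsilon)$, and put the remaining mass at $0$. This law has mean one. As $\epsilon\to0$, we have $v_1\to y_0$ on the interval between the two points. By \eqref{el}, the elasticities of $w_1$ and $w_2$ on this interval tend to
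\[
\gamma_1=\frac{t_1}{t_1+y_0},\qquad\gamma_2=\gamma_1\Big\{1-\frac{y_0}{t_2+y_0}\Big(1+\frac{y_0}{2t_1}\Big)\Big\}.
\]
The inequality $y_0>y_*$ is equivalent to $\gamma_2<-\gamma_1$. By Lemma~\ref{tools}(ii), $\eff_2<\eff_1$ for small $\epsilon$. Finally, move the atom away from $0$. \qed

\subsection{Proof of Theorem~\ref{worst}}
(i) Suppose $v_{m-1}\le y$. Since $Ev_{m-1}=1$, we get $(1+y)^{-1/2}\le\varsigma_m\le1$, and hence $v_m\le y$. So $v_m\le y$ for every $m$. Put $P=\prod_{m=0}^{M-2}\sqrt{1+v_m}$, with $P=1$ if $M=1$. Then $\theta/v_{M-1}$ is proportional to $P$, and $w_M$ is proportional to
\[
\bar w=\frac{v_{M-1}}{(1+v_{M-1})P}\le1.
\]
Both $v_{M-1}$ and $\theta/v_{M-1}$ are nondecreasing in $\theta$. Chebyshev's association inequality gives
\begin{equation}\label{cheb}
E^*[1/v_{M-1}]=E[\theta/v_{M-1}]\,Ev_{M-1}\le E\theta=1.
\end{equation}
Thus $E^*[1/\bar w]=E^*P+E^*[P/v_{M-1}]\le2(1+y)^{(M-1)/2}$, and Lemma~\ref{tools}(iii) applies.

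(ii) Put $\Upsilon=y^{(M-1)/2}$. Uniformly in $F$, we have $P\le(1+o(1))\Upsilon$. Where $v_{M-2}\le\sqrt y$, we have $P=o(\Upsilon)$. Elsewhere $v_{M-1}\ge\sqrt y/(1+\sqrt y)^{1/2}\to\infty$. Together with \eqref{cheb}, this gives $E^*[P/v_{M-1}]=o(\Upsilon)$. Hence $E^*[1/\bar w]\le(1+o(1))\Upsilon$, and Lemma~\ref{tools}(iii) gives $\underline{\eff}_M(y)\ge(4-o(1))/\Upsilon$.

For the converse, fix $\lambda>1$. Put mass $1/\lambda$ at $x=\lambda/\Upsilon$, mass $(1-1/\Upsilon)/y$ at $y$, and the rest at $0$. The mean is one, and the $E^*$-mass of $x$ is $1/\Upsilon$. Let $y\to\infty$. Induction in \eqref{vm} shows that, for $0\le m\le M-2$,
\[
v_m(y)\sim y,\qquad v_m(x)\sim xy^{m/2}\to0,\qquad\varsigma_{m+1}\sim y^{-1/2}\big(1+y^{(m+1)/2}/\Upsilon\big).
\]
In particular $\varsigma_{M-1}\sim2y^{-1/2}$, so $v_{M-1}(x)\to\lambda/2$ and $v_{M-1}(y)\to\infty$. It follows that $\bar w(x)\to\ell=\lambda/(2+\lambda)$ and $\bar w(y)\sim1/\Upsilon$. Therefore $E^*\bar w\sim(1+\ell)/\Upsilon$ and $E^*\bar w^2\sim\ell^2/\Upsilon$. By \eqref{gauss},
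\[
\limsup_{y\to\infty}\Upsilon\,\underline{\eff}_M(y)\le(1+\ell)^2/\ell^2.
\]
The right side tends to $4$ as $\lambda\to\infty$.

(iii) Part (i) gives $\eff_1\ge4/5$, and every efficiency is at most one. For sharpness, take the law on $\{1/2,y\}$ with mean one. As $y\to\infty$, its $E^*$-masses both tend to $1/2$, and the weights $\theta/(1+\theta)$ tend to $1/3$ and $1$. By \eqref{gauss}, $\eff_1$ can be made arbitrarily close to $4/5$. The ratio $w_2(y)/w_2(1/2)$ is continuous in $t_2$. It tends to $\sqrt{3/(2+2y)}<1$ as $t_2\to0$, and to $3y/(1+y)>1$ as $t_2\to\infty$. For some $t_2$ it equals one, and then $\eff_2=1$. \qed

\subsection{Proof of Theorem~\ref{mild}}
By \eqref{el}, $0<\mathrm{el}(v_m)\le1$. As $Ev_m=1$, it follows that $1/\varrho\le v_m\le\varrho$ on $[\tmin,\tmax]$ for every $m$.

(i) As $\varrho\to1$, each factor in \eqref{el} tends to $3/4$, and $\mathrm{Var}^*(\theta)\sim\mathrm{Var}_F(\theta)$. Apply Lemma~\ref{tools}(ii) with $\theta_0=1$.

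(ii) If $\varrho\le1.03$, each factor lies in $[0.7463,0.7537]$. Hence $\mathrm{el}(w_1)>0.49$, $0<\mathrm{el}(w_2)<0.137$, and $\mathrm{el}(w_M)<-0.143$ for all $M\ge3$. Take distinct $\theta,\theta_0\in[\tmin,\tmax]$ and put $l=|\log(\theta/\theta_0)|<0.03$. For $M\ne2$,
\[
\Big|\frac{w_2(\theta)}{w_2(\theta_0)}-1\Big|\le e^{0.137l}-1<0.14\,l<1-e^{-0.143l}\le\Big|\frac{w_M(\theta)}{w_M(\theta_0)}-1\Big|.
\]
Lemma~\ref{tools}(i) completes the proof. \qed

\subsection{Proof of Theorem~\ref{powers}}
Part (i) is immediate from \eqref{weight}. For (iii), note that as $\varrho\to1$ the elasticities of $w_1$ and $1+v_1$ tend to $1/2$ and $3/8$. So the elasticity of $w=w_1(1+v_1)^{-2\alpha}$ tends to $\frac12-\frac34\alpha$, and Lemma~\ref{tools}(ii) applies. For $\beta\ge2$ the coefficient is $1/4$, by (i) and Theorem~\ref{mild}.

For (ii), let $F$ be supported on two points $x<y$. Since $w_1(x)<w_1(y)$, exactly one pair has efficiency one. It is given by $\beta=1$ and
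\[
\alpha(F)=\frac{\log\{w_1(y)/w_1(x)\}}{2\log\{(1+v_1(y))/(1+v_1(x))\}}.
\]
This tends to $2/3$ as $x,y\to1$. If $x=1/2$ and $y\to\infty$, the numerator is at most $\log3$ and the denominator diverges, so $\alpha(F)\to0$. Thus there are two laws with different optimal pairs, and any given pair is beaten on at least one of them.

For (iv), it suffices to treat $\beta=1$, because $\beta\ge2$ has the same weight function as $(\alpha,\beta)=(0,1)$. Then
\[
\mathrm{el}(w)=2\,\mathrm{el}(v_M)\Big(1-\frac{\alpha v_M}{t_{M+1}+v_M}\Big)-1.
\]
By \eqref{el}, $\mathrm{el}(v_M)$ is positive and strictly decreasing. The factor in parentheses is nonincreasing. So $\mathrm{el}(w)$ is strictly decreasing while that factor is positive, and is at most $-1$ afterwards. It therefore vanishes at most once, and by Rolle's theorem $w$ takes no value three times. Hence $w$ is not constant on the support of $F$, and $\eff(w)<1$. \qed

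\end{document}
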